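# Learnability Between Exact and PAC Under an Arbitrary Fixed Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Jackson and Tamon placed two models of learning from random counterexamples, PExact and PAExact, between the Exact and PAC models. Each of their separations uses a specially built distribution, a restriction on the hypotheses, or both. We determine when these separations hold for polynomial-time learners with unrestricted hypotheses under an *arbitrary* fixed distribution.

Let $C$ be a class of polynomial-size circuits with two mild closure properties. Then $C$ has a subclass that is PAC and PAExact learnable but not PExact learnable, unless all of $C$ is PExact learnable. It has a subclass that is PExact but not Exact learnable, unless all of $C$ is Exact learnable. It follows that, if one-way functions exist, PAC and PExact differ under precisely those distributions whose support is not polynomially bounded. Under the uniform distribution we also separate PAC from PAExact, although the two agree in the distribution-free setting. Finally, we give explicit distributions of full support under which all DNF formulae, monotone or not, are PExact learnable in polynomial time.

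## 1 Introduction

Suppose that you must build a circuit for an unknown function $f$, and that the inputs come from one fixed source. Each time you propose a circuit, a tester reports a random input on which it fails. You already know how to approximate $f$ efficiently on this source. Can you use the tester to make the error negligible, or zero?

These two goals define Probably Almost Exact (PAExact) and Probably Exact (PExact) learning. Bshouty, Jackson and Tamon [7] located both between the Exact model of Angluin [1] and the PAC model of Valiant [19], and proved three separations. First, if one-way functions exist, a PAC learnable class due to Blum [3] is not PExact learnable [7, Theorem 4]. The hard distribution is a "stair-step" distribution, whose weights fall so fast that it imitates an adversary. Second, PAC and PExact differ under the uniform distribution if the accuracy is constant and the hypotheses must be thresholds of parities [7, Theorem 5]. Third, monotone DNF is properly PExact learnable under a stair-step distribution, although it is not properly Exact learnable [7, Theorem 6].

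In the distribution-free setting, Bshouty and Gavinsky [6] later showed that PAExact equals PAC, and Gavinsky and Owshanko [10] that PExact equals Exact. Both theorems start from a learner that works under all distributions, so they do not apply to a fixed one. More recent work on random counterexamples [2, 4, 11] bounds the number of queries. That measure cannot separate the models for classes of polynomial-size circuits, since the halving algorithm [17] learns every such class with polynomially many queries.

In this paper we compare the models in polynomial time, with no restriction on the hypotheses. Fix any family of distributions, samplable or not. Fix also any class $C$ of polynomial-size circuits that is closed under adding irrelevant variables and under conjunction with literals. Our main result (Theorem 5) is that PAC and PExact are separated by a subclass of $C$ *if and only if* $C$ is not PExact learnable. The subclass is PAExact learnable as well. We prove the corresponding statement for PExact and Exact under every distribution (Theorem 6), and for PAC and PAExact under the uniform distribution (Theorem 7). Each assumption is therefore the weakest possible.

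If one-way functions exist, we obtain a complete list of the distributions under which PAC and PExact differ. They are all those whose support is not polynomially bounded (Theorem 8). Under the uniform distribution all four models differ. This answers negatively the distribution-specific form of the question in [7] of whether PAC equals PAExact.

The obstacle in these proofs is that a random counterexample oracle has computational power. When the error is small, it solves search problems for the learner. We also put this power to use, and learn arbitrary DNF formulae in polynomial time under explicit distributions (Theorem 10). Figure 1 compares our results with those of [7].

| | In [7] | In this paper |
|---|---|---|
| PExact vs. PAC | one stair-step distribution, or the uniform distribution with restricted hypotheses | every distribution of superpolynomial support, any hypotheses |
| Exact vs. PExact | one stair-step distribution, proper hypotheses | every distribution, any hypotheses |
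| PAExact vs. PAC | left open | different under the uniform distribution |
| PExact algorithm | monotone DNF | all DNF |

*Figure 1: Summary of results. The separations in the last column are those that follow from one-way functions. The DNF algorithm is unconditional.*

Three differences from [7] should be kept in mind. The representation-dependent separations of [7] are unconditional, whereas ours cannot be, because the models coincide for polynomial-size circuits if P = NP [5]. Our separating classes are PAC learnable under the given distribution, whereas Blum's class is PAC learnable under all distributions. Finally, our DNF algorithm is not proper.

## 2 Preliminaries

A class is a union $C=\bigcup_{n\ge2}C_n$, where $C_n$ is a set of Boolean functions on $X_n=\{0,1\}^n$. It is *polynomial-size* if, for some polynomial $p$, every $f\in C_n$ has a circuit with at most $p(n)$ gates. Hypotheses are arbitrary circuits. Learners are uniform randomized algorithms that receive $n$ and a confidence parameter $\delta$.

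Throughout, $\mathcal D=\{D_n\}$ is an arbitrary family of distributions, and we drop the index when it is clear. The *error* of $h$ for a target $f$ is $D(h\ne f)$. The oracle $EX_{D,f}$ returns $\langle x,f(x)\rangle$ with $x\sim D$. On a hypothesis $h$, the oracle $EQ_{D,f}$ says "yes" if the error is zero. Otherwise it returns a fresh draw from $D$ conditioned on $h\neq f$. A function $\nu(n)$ is *negligible* if it is $n^{-\omega(1)}$.

**Definition 1** *A polynomial-size class is efficiently learnable in one of the following models if some algorithm meets the stated goal, for every target, with probability at least $1-\delta$ and in time polynomial in $n$, $1/\delta$ and (for PAC) $1/\epsilon$.*

- ***Exact:*** *output $h\equiv f$, using equivalence queries with adversarial counterexamples.*
- ***PExact under $\mathcal D$:*** *reach error $0$, using $EQ_{D,f}$.*
- ***PAExact under $\mathcal D$:*** *reach error at most $\nu(n)$ for a fixed negligible $\nu$, using $EQ_{D,f}$.*
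- ***PAC under $\mathcal D$:*** *reach error at most a given $\epsilon\in(0,1/2]$, using $EX_{D,f}$.*

From now on "learnable" means efficiently learnable. A learner is always stopped at its time bound, even when run on a target outside its class.

For a string $w$ of length at most $n$, the *cell* of $w$ is the set of points with prefix $w$, and $D(w)$ is its probability. We write $f_w$ for the function that equals $f$ on this cell and $0$ elsewhere.

**Definition 2** *A class is **closed** if it is polynomial-size, and is closed under conjunction with a literal and under insertion of irrelevant variables.*

DNF formulae with at most $n$ terms form a closed class, and so do decision trees with at most $n$ accepting leaves. Closing any polynomial-size class under the two operations gives a closed class. If $C$ is closed and $f\in C$, then every $f_w$ is in $C$.

**Example 1** One might try to separate PAC from PExact under the uniform distribution by placing a pseudorandom function on the cell of $1^m$, with a key shorter than $m$. This class is PAC learnable: output $0$ if $\epsilon\ge2^{-m}$, and try all keys otherwise.

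However, let $Q$ be any satisfiable circuit with $m-1$ inputs, and query $h(x)=\bar x_1\wedge Q(x_2,\dots,x_m)$. Each solution of $Q$ contributes error $2^{-m}$, and the target contributes at most that much. So with probability at least $1/2$ the counterexample reveals a solution. The learner can therefore search for keys, and the pseudorandomness is of no use. The size of the cell has to be matched to the true difficulty of the function.

## 3 Containment Results

An Exact learner is also a PExact learner, if it stops at the first "yes", and a PExact learner is a PAExact learner. In this section we collect four further ways to obtain one learner from another. The first is the usual simulation of equivalence queries [1, 7].

**Lemma 1** *Suppose that an algorithm with access to $EQ_{D,f}$ runs in time $t\ge n$ and reaches error at most $\epsilon$ with probability at least $1-\eta$. Then error at most $\epsilon$ can be reached from $EX_{D,f}$ with probability at least $1-2\eta$, in time polynomial in $t/(\epsilon\eta)$. The degree of the polynomial does not depend on the algorithm.*

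**Proof** Answer each query with the first counterexample among $\lceil\epsilon^{-1}\ln(t/\eta)\rceil$ new examples. If there is none, output the queried hypothesis. The first counterexample in an infinite stream of examples has the correct distribution, so the simulation follows a true run until it stops. The probability that it stops early at a hypothesis of error above $\epsilon$ is at most $t\cdot\eta/t$. □

Thus PExact learnability under $\mathcal D$ implies PAC learnability under $\mathcal D$. For a PAExact learner the lemma covers only $\epsilon\ge\nu(n)$, so Theorem 5 will establish the PAC and PAExact properties separately.

The second lemma is a form of Levin's universal search [16]. Fix an efficient universal randomized oracle machine. Running a program of length $\ell$ for at most $t$ steps has *cost* $\max(t,2^\ell)$. A constant is *absolute* if it depends only on this machine. A *stem* of a function $g$ on $X_n$ is a string $w$ with $g=g_w$; the empty string is always one.

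Let $\mathrm{pac}(g,\epsilon)$ be the least cost at which some program, given $n$, some stem of $g$, and $EX_{D,g}$, reaches error at most $\epsilon$ with probability at least $1/2$. Define $\mathrm{ex}(g)$ in the same way, with $EQ_{D,g}$ and error $0$. Both are finite, because a program may contain the truth table of $g$.

**Lemma 2** *There are two algorithms that receive $n$, $t$ and $\delta$ and have the following properties for every target $g$.*

1. *The first also receives $\epsilon$, uses $EX_{D,g}$, and runs in time $\mathrm{poly}(n,t,1/\epsilon,1/\delta)$. If $\mathrm{pac}(g,\epsilon/4)\le t$, it reaches error at most $\epsilon$ with probability at least $1-\delta$.*
2. *The second uses $EQ_{D,g}$ and runs in time $\mathrm{poly}(n,t,1/\delta)$. If $\mathrm{ex}(g)\le t$, it reaches error $0$ with probability at least $1-\delta$.*

**Proof** The first algorithm makes a list of candidates, beginning with the constant $0$. It draws $O(\epsilon^{-1}\log(2/\delta))$ examples. If the constant $0$ has error above $\epsilon/4$, then with probability at least $1-\delta/3$ one of them is positive. Every stem of $g$ is among the $n+1$ prefixes of that example.

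On each prefix, run each of the at most $2t$ programs of length at most $\log_2t$ for $t$ steps, $O(\log(2/\delta))$ times, and list the outputs. With probability at least $1-2\delta/3$ in all, some candidate has error at most $\epsilon/4$. Estimate all the errors to within $\epsilon/4$ on a new sample, and output the best candidate.

The second algorithm queries the constant $0$. It is either done or receives a positive example. It then makes the list in the same way and tests each candidate with one query. □

The oracle $EQ_{D,f}$ samples only from the errors of a hypothesis. We next show that any set described by a circuit can be added to the region sampled. Flipping a hypothesis on a set in order to obtain examples there is a device from boosting in this model (see, e.g., [11]). Here we need the correct relative weights even when a few points dominate. We get them from a data augmentation chain in the sense of [18].

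**Lemma 3** *Let $g$ be a circuit whose error set $E=\{x:g(x)\ne f(x)\}$ has positive probability, and let $S\subseteq X_n$ be given by a circuit. Using $EQ_{D,f}$, one can produce $\langle x,f(x)\rangle$ with $x$ within total variation distance $\eta$ of $D$ conditioned on $E\cup S$. The time is polynomial in $n$, the sizes of the circuits and $\log(1/\eta)$.*

**Proof** Let $R:X_n\to\{0,1\}$ be a uniformly random affine function over $GF(2)$. Its values are 3-wise independent. Let $g_R$ equal $g\oplus R$ on $S$ and $g$ elsewhere, and let $E_R$ be its error set. Put $p(x)=\Pr[x\in E_R]$. This is $1/2$ on $S$, is $1$ on $E\setminus S$, and is $0$ elsewhere. Set
$$Z=\sum_xD(x)p(x),\qquad \pi(x)=D(x)p(x)/Z.$$

Consider the following Markov chain on the support of $\pi$. At a point $x$ with known label, choose $R$ uniformly subject to $x\in E_R$. If $x\in S$, this condition determines the constant term of $R$ from its linear part; otherwise it is vacuous. Then move to the counterexample $y$ returned for $g_R$, whose label is $1-g_R(y)$. The chain starts at a counterexample to $g$.

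The transition probabilities satisfy
$$\pi(x)P(x,y)=\frac{D(x)D(y)}{Z}\;\mathbf E\!\left[\frac{\mathbf 1[x,y\in E_R]}{D(E_R)}\right].$$
The right side is symmetric in $x$ and $y$, so $\pi$ is stationary.

Given $x,y\in E_R$, any other point $z$ lies in $E_R$ with probability $p(z)$. The points $z\in\{x,y\}$ do so with probability $1\le 2p(z)$. Hence $\mathbf E[D(E_R)\mid x,y\in E_R]\le2Z$. Also $\Pr[y\in E_R\mid x\in E_R]\ge p(y)$. By Jensen's inequality,
$$P(x,y)\ \ge\ \frac{D(y)p(y)}{2Z}\ =\ \frac{\pi(y)}2 .$$
So after $j$ steps the chain is within distance $2^{-j}$ of $\pi$.

Finally, keep a draw $x$ from $\pi$ with probability $1/(2p(x))\ge1/2$. A kept draw is distributed as $D$ conditioned on $E\cup S$. Thus $O(\log(2/\eta))$ trials of $O(\log(2/\eta))$ steps each suffice. □

The last lemma says that a class is learnable as soon as its pieces of small probability are.

**Lemma 4** *Let $C'$ be PAC (respectively PExact) learnable under $\mathcal D$, and let $b$ be a constant. Suppose that for every $f\in C_n$ we have $f_w\in C'$ whenever $|w|=n$ or $D(w)\le n^{-b}$. Then $C$ is PAC (respectively PExact) learnable under $\mathcal D$.*

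**Proof** Call $w$ *heavy* if $|w|<n$ and $D(w)>n^{-b}$. There are at most $n^{b+1}$ heavy strings. Put $L=2n^{b+1}+1$.

Both algorithms maintain a set $W$ of strings whose cells partition $X_n$. Initially $W$ contains only the empty string. For each $w\in W$ they run a copy of the learner for $C'$ on the target $f_w$, with confidence parameter $\delta/(2L)$. When a copy is found to fail, $w$ is *split*, that is, replaced by $w0$ and $w1$. The algorithms give up rather than split a string of length $n$ or create more than $L$ strings. They never give up if only heavy strings are split.

*The PAC case.* Examples of $f_w$ are obtained by relabeling examples of $f$. Run each copy with accuracy $\epsilon/(4L)$. Test its output on new examples so that, except with probability $\delta/(2L)$, it passes if its error is at most $\epsilon/(4L)$ and fails if its error exceeds $\epsilon/L$. With probability at least $1-\delta$, all tests are correct and only heavy strings are split. The disjunction of the hypotheses that pass then has error at most $\epsilon$.

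*The PExact case.* Here the copies cannot be run one after another, because errors in other cells may swamp those of the current copy. We run them together. Treat the output of a copy as one more query, so that each copy makes at most $q$ queries for some polynomial $q$. A copy fails if it stops without a hypothesis or if its output receives a counterexample.

At any moment each $w\in W$ has a pending query $h_w$, with error set $E_w=\{x:h_w(x)\ne f_w(x)\}$. Let $g$ agree with $h_w$ on the cell of $w$, for every $w\in W$, and let $E$ be the error set of $g$ for $f$. Let $S$ be the set of $x$ such that $h_w(x)=1$ for some $w\in W$ that is not a prefix of $x$. Then
$$\bigcup_{w\in W}E_w=E\cup S .$$

In one *trial* we query $g$, and output it if the answer is "yes". Otherwise we draw $x$ from $D$ conditioned on $E\cup S$, by Lemma 3, and choose $w\in W$ uniformly. Since $f(x)$ is known, we can check whether $x\in E_w$. If so, we give $x$ to copy $w$ as the answer to its query.

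Assume first that the draws are exact. Given the past and given that copy $w$ is served, its answer is distributed as $D$ conditioned on $E_w$. So each copy sees an initial part of a true run with $EQ_{D,f_w}$. The probability that some string that is not heavy gets split is therefore at most $\delta/2$.

Each trial either ends the algorithm or serves a copy with probability at least $1/L$. The algorithm ends by the time $Lq$ queries have been served, so the expected number of trials is at most $L^2q$. Stop after $4L^2q/\delta$ trials, and choose $\eta$ in Lemma 3 so that the sampling errors add up to at most $\delta/4$. Then the algorithm receives "yes" with probability at least $1-\delta$. □

## 4 Separation Results

Theorems 5, 6 and 7 are equivalences. In each of them the "only if" direction is immediate, because a learner for $C$ learns every subclass. We prove the other direction.

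We begin with the main result. As in Ladner's theorem [15], we thin out a hard problem until it becomes easy in one sense while remaining hard in another.

**Theorem 5** *Let $\mathcal D$ be any family of distributions and let $C$ be a closed class. Under $\mathcal D$, some subclass of $C$ is both PAC and PAExact learnable but not PExact learnable if and only if $C$ is not PExact learnable.*

**Proof** Assume that $C$ is not PExact learnable. We first pass to a subclass that is PAExact learnable, and then to one that is also PAC learnable.

*Step 1.* For an integer $b$, let $C^{(b)}$ consist of those $g\in C_n$, for all $n$, with $\mathrm{ex}(g)\le n^b$. By Lemma 2 this class is PExact learnable. If $|w|=n$, then $f_w$ is either $0$ or the indicator of its stem $w$, and one of two fixed programs prints it. So for all large $b$ these functions belong to $C^{(b)}$.

By Lemma 4, for every large $b$ there must then be a length $n_b$ and a function $g_b\in C_{n_b}$ with
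$$D(g_b=1)\le n_b^{-b}\qquad\text{and}\qquad \mathrm{ex}(g_b)>n_b^{\,b}.$$
There are finitely many functions of each length, and each has finite cost, so $n_b\to\infty$. Pass to a subsequence on which $n_b$ is strictly increasing. Put $\nu(n_b)=n_b^{-b}$ on this subsequence, and $\nu(n)=2^{-n}$ for all other $n$. Then $\nu$ is negligible. Let
$$B_n=\{g\in C_n: D(g=1)\le\nu(n)\}.$$

The class $B$ is PAExact learnable by the constant $0$. It is not PExact learnable, since a learner would bound $\mathrm{ex}(g)$ on $B$ by a fixed polynomial. Also, $g\in B$ implies $g_w\in B$.

*Step 2.* Let $c$ be a sufficiently large absolute constant. Call $g\in B_n$ *easy* if
$$\mathrm{pac}(g,\epsilon)\le(n/\epsilon)^c\quad\text{for all }\epsilon\in(0,1/2].$$
The easy functions form a subclass $B'$ of $B$, which is PAC learnable by Lemma 2. If $B'$ is not PExact learnable, we are done. So let $\mathcal A$ be a PExact learner for $B'$. We show that $B$ is then PAC learnable, which makes $B$ the required subclass.

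Suppose that $g\in B_n$ and that $g_{w0}$ and $g_{w1}$ are both easy. A program that is given the stem $w$ and examples of $g_w$ can produce examples of both. Let it apply Lemma 1 to $\mathcal A$ for each of the two, with $\eta=1/10$ and accuracy $2^{-e}\in(\epsilon/4,\epsilon/2]$, and output the disjunction. It reaches error at most $\epsilon$ with probability at least $3/5$. Its text consists of a fixed part, the code of $\mathcal A$, and the integer $e$. Hence
$$\mathrm{pac}(g_w,\epsilon)\le n^{b}\,\epsilon^{-c_0}. \tag{1}$$
Here the constant $b$ depends on $\mathcal A$, but $c_0$ is absolute and does not depend on $c$. We may therefore suppose that $c\ge c_0+1$.

We claim that $g_w$ is easy whenever $g\in B_n$ and either $|w|=n$ or $D(w)\le n^{-b}$. The proof is by downward induction on $|w|$. For $|w|=n$, the two fixed programs of Step 1 suffice.

Otherwise $D(w)\le n^{-b}$, so $g_{w0}$ and $g_{w1}$ are easy by induction, and (1) applies. If $\epsilon\ge n^{-b}$, the program that prints $0$ has error at most $\epsilon$. If $\epsilon<n^{-b}$, the bound in (1) is less than $\epsilon^{-c_0-1}\le(n/\epsilon)^c$. This proves the claim.

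By Lemma 4, applied to $B'$ and $B$, the class $B$ is PAC learnable. □

Next we compare PExact with Exact. Here the phenomenon of Example 1 works in our favor. We use a theorem of Bshouty, Cleve, Gavaldà, Kannan and Tamon [5]: circuits of size $s$ on $k$ variables can be learned exactly in randomized expected time $\mathrm{poly}(k,s)$, from equivalence queries with circuit hypotheses and an NP oracle. The idea of letting a teacher stand in for the NP oracle is also from [5], where it is carried out with subset and superset queries.

**Theorem 6** *Let $\mathcal D$ be any family of distributions and let $C$ be a closed class. Some subclass of $C$ is PExact learnable under $\mathcal D$ but not Exact learnable if and only if $C$ is not Exact learnable.*

**Proof** Stop the algorithm of [5] after polynomially many steps, so that it learns $C_k$ with probability at least $1/2$. Write its NP queries as circuit satisfiability questions with $m=m(k)$ inputs, where $m$ is an increasing polynomial. Put $n=m+k$. Sort the strings of length $m$ by their probability under $D_n$, and call the lighter half *light*. Let $C'_n$ consist of the functions
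$$(u,x)\mapsto[u=w]\wedge f(x),\qquad f\in C_k,\quad w\text{ light},$$
where $|u|=m$ and $|x|=k$. This defines a subclass $C'$ of $C$.

To PExact learn $C'$, first query the constant $0$. Either we are done, or the counterexample reveals $w$ and shows that $D(w)>0$.

Given a circuit $Q$ with $m$ inputs, choose $r\in\{0,1\}^m$ uniformly and query $h(u,x)=Q(u\oplus r)$. Outside the cell of $w$, this hypothesis errs exactly where $Q(u\oplus r)=1$. If $v$ satisfies $Q$, then with probability $1/2$ the string $v\oplus r$ is not light. In that case it differs from $w$ and has probability at least $D(w)$. So the counterexample yields a solution of $Q$ with probability at least $1/4$. By repetition we can answer all the NP queries of a run correctly with probability at least $9/10$.

Now run the algorithm of [5], and submit each of its hypotheses $h$, including its output, as $[u=w]\wedge h(x)$. Every counterexample has $u=w$ and gives a counterexample to $h$. So the run receives "yes" with probability at least $2/5$, and $O(\log(2/\delta))$ runs suffice.

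Suppose next that $C'$ has an Exact learner. To learn $f\in C_k$, choose $w\in\{0,1\}^m$ uniformly and run that learner with $\delta=1/2$. For each of its hypotheses $h$, including its output, query $h(w,\cdot)$. On "yes" we are done. On a counterexample $x$ we return $(w,x)$. Since $w$ is light with probability $1/2$, this succeeds with probability at least $1/4$. Repetition makes $C$ Exact learnable. □

For the remaining pair of models we use the uniform distribution. Irrelevant variables then allow us to rescale a hard function, so that its cell has inverse polynomial probability.

**Theorem 7** *Let $C$ be a closed class. Under the uniform distribution, some subclass of $C$ is PAC learnable but not PAExact learnable if and only if $C$ is not PAExact learnable.*

**Proof** Assume that $C$ is not PAExact learnable. If $C$ is PAC learnable, it is itself the required subclass, so assume that it is not.

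Let $c$ be a sufficiently large absolute constant. For $f\in C_k$, let $m(f)$ be the least integer $m\ge0$ such that
$$\mathrm{pac}(f,\epsilon)\le(k2^m/\epsilon)^c\quad\text{for all }\epsilon\in(0,1/2]. \tag{2}$$
If $m(f)=O(\log k)$ held throughout $C$, Lemma 2 would make $C$ PAC learnable. So there are $f_i\in C_{k_i}$ with $m(f_i)/\log k_i\to\infty$.

Let $C'$ consist of the functions
$$f^{(d)}(u,x,z)=[u=1^{m(f)}]\wedge f(x),\qquad f\in C,\quad d\ge0,$$
where $|u|=m(f)$ and $z$ is a block of $d$ irrelevant variables.

We first show that $C'$ is PAC learnable. If $2^{m(f)}>4/\epsilon$, the constant $0$ has error below $\epsilon/4$. To cover the other case, try all pairs $(m,k)$ with $2^m\le4/\epsilon$ and $m+k\le n$. For the correct pair, the examples with $u=1^m$ give uniform examples of $f$, at an expected price of at most $4/\epsilon$ draws each. By (2), $\mathrm{pac}(f,\epsilon/16)\le(64n/\epsilon^2)^c$. So Lemma 2 finds in polynomial time an $h$ with error at most $\epsilon/4$ for $f$, and $[u=1^m]\wedge h(x)$ is at least as accurate for the target. A new sample selects a good hypothesis from among these candidates.

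Now suppose that $\mathcal A$ PAExact learns $C'$ with error $\nu(n)$, and runs in time $n^a$ when $\delta=1/10$, where $a\ge1$. Take $f=f_i$ with $i$ large, and write $k=k_i$ and $m=m(f)$. Given $\epsilon\in(0,1/2]$, set
$$e=\lceil\log_2(1/\epsilon)\rceil,\qquad n=\lceil2^{(m+e)/a}\rceil .$$
For large $i$ the following hold for all $e\geq 1$ at once:
$$n\ge m+k,\qquad n^a\le2^{2(m+e)},\qquad \nu(n)\le n^{-a}/10\le2^{-(m+e)}/10 .$$

From uniform examples of $f$ we can make uniform examples of $f^{(d)}$, where $d=n-m-k$. Lemma 1 applied to $\mathcal A$ gives, with probability at least $4/5$, a hypothesis $h$ with error at most $2^{-(m+e)}/10$. For a random $z$, the function $h(1^m,\cdot,z)$ then has expected error at most $2^{-e}/10$ for $f$. By Markov's inequality, we reach error at most $\epsilon$ with overall probability at least $7/10$.

This program contains only a fixed part, the code of $\mathcal A$, and the integers $a,k,m,e$. For large $i$ its cost is at most $2^{c_1(m+e)}$, where $c_1$ is absolute and does not depend on $c$. With $c\ge2c_1$ we get
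$$\mathrm{pac}(f,\epsilon)\le2^{c(m+e-1)}\le(k2^{m-1}/\epsilon)^c\quad\text{for all }\epsilon\in(0,1/2].$$
This contradicts the minimality of $m(f)$. □

We now derive the assumptions of these theorems from one-way functions. Since $\mathcal D$ need not be samplable, we require security against circuits. By [12, 13], a one-way function secure against polynomial-size circuits yields *pseudorandom functions*. These form a polynomial-size class $F$, with a distribution on each $F_n$ that polynomial-size oracle circuits distinguish from a uniformly random function with only negligible advantage.

**Theorem 8** *Assume that one-way functions secure against polynomial-size circuits exist. Then the following hold for polynomial-size classes.*

1. *Under a family $\mathcal D$, some class is PAC and PAExact learnable but not PExact learnable if the support size of $D_n$ is not polynomially bounded. Otherwise every class is PExact learnable.*
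2. *For every $\mathcal D$, some class is PExact learnable under $\mathcal D$ but not Exact learnable.*
3. *Under the uniform distribution,*
$$\mathrm{Exact}\subsetneq\mathrm{PExact}\subsetneq\mathrm{P\!AExact}\cap\mathrm{P\!AC}\subsetneq\mathrm{P\!AC}.$$

**Proof** If the support is polynomially bounded, memorizing the counterexamples learns any target.

Otherwise we show that $F$ is not PExact learnable under $\mathcal D$. Suppose that a learner succeeds with probability at least $1/2$ in time $t=n^a$, where $a\ge1$ and the output counts as one of at most $t$ queries. For infinitely many $n$, the support of $D_n$ has at least $N=t^2$ points. For such an $n$, draw $t$ independent infinite streams from $D_n$. Let $Z_j$ list the first $N$ distinct points of stream $j$, in order of appearance.

A test with oracle access to a function $\phi$ runs the learner. It answers query $j$ with the first point of $Z_j$ at which the hypothesis differs from $\phi$. It accepts as soon as there is no such point, and rejects if this never happens.

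If $\phi\in F_n$, the test follows a true run until it accepts. So it accepts with probability at least $1/2$.

Now let $\phi$ be uniformly random, and fix the lists and the learner's coins. Hypothesis $j$ is determined by the earlier answers, so it belongs to a set of at most $N^{j-1}$ circuits that does not depend on $\phi$. Each of these agrees with $\phi$ on $Z_j$ with probability $2^{-N}$. The test therefore accepts with probability at most $tN^t2^{-N}=o(1)$. Fixing the lists and the coins by averaging gives a polynomial-size circuit that contradicts pseudorandomness.

Let $C$ be the closure of $F$. Part 1 follows from Theorem 5. The case of the uniform distribution shows that $C$ is not Exact learnable, so part 2 follows from Theorem 6. Finally, by Lemma 1, a PAExact learner for $F$ under the uniform distribution would predict a pseudorandom function at a fresh random point with error at most $1/4$, for large $n$ and with high probability. This is impossible, so Theorem 7 completes part 3. □

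The separations also occur inside very simple classes. Suppose that no polynomial-time algorithm learns functions of $\lfloor\log_2n\rfloor$ out of $n$ variables to error $1/10$ from uniform examples. Such functions have decision trees with at most $n$ leaves. Theorems 5–7 then witness every strict inclusion of part 3 by a class of decision trees, and hence of depth-two circuits. The representation-dependent separation in [7, Theorem 5] uses depth three.

## 5 Removing Monotonicity and Learning DNF

Theorem 6 produces a subclass for every distribution. We now show that for suitable distributions the whole class of DNF formulae is PExact learnable.

Let $\ell(x)$ be the position of the last $1$ in $x$, with $\ell(0^n)=0$. Put $V_k=\{x:\ell(x)\le k\}$, and identify $V_k$ with $\{0,1\}^k$.

**Definition 3** *A distribution $D$ on $X_n$ is **steep** if it has full support and $D(y)\ge D(X_n\setminus V_{\ell(y)})$ for every $y$.*

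The stair-step distribution of [7, Lemma 2] is steep for any ordering along which $\ell$ does not decrease. Much milder weights are enough, however. The distribution $D(x)\propto4^{-\ell(x)^2}$ has probabilities with $O(n^2)$ bits. It is steep because $j^2-k^2\ge j$ for $j>k$, so that
$$\sum_{j>k}2^{j-1}4^{-j^2}\ \le\ 4^{-k^2}\sum_{j\ge1}2^{j-1}4^{-j}\ \le\ 4^{-k^2}.$$

We will learn the target on $V_1,V_2,\dots$ in turn. Once it is known on $V_{k-1}$, the oracle solves search problems with $k-1$ bits. That is far too few bits to search for an entire formula, as the algorithm of [5] does. But it is enough to search for one term through a known positive example.

The algorithm in Figure 2 needs only such searches. It is a sampled version of Littlestone's Winnow [17] over all terms. Approximating Winnow on this feature set was studied by Chawla, Li and Scott [8], and thinning out the solutions of a search problem by hashing follows Valiant and Vazirani [20].

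Give each term on $k$ variables its own code of $2k$ bits. For lists $P$ and $N$ of positive and negative examples, the *weight* $\mathrm{wt}(T)$ of a term is $0$ if $T$ accepts a point of $N$. Otherwise it is $2^j-1$, where $j$ is the number of entries of $P$ that $T$ accepts.

> **Input:** $k$, $s$, $\delta$; an equivalence oracle for a DNF $f$ with at most $s$ terms; an oracle that finds a satisfying assignment of a circuit with $k$ inputs, or reports that there is none.
>
> **Output:** With probability at least $1-\delta$, a circuit equivalent to $f$.
>
> 1. $P,N\leftarrow$ empty lists; $\theta\leftarrow4^k$; $M\leftarrow21s(2k+3)+1$
> 2. $r\leftarrow$ the least odd integer that is at least $8\ln(2^{k+1}M/\delta)$
> 3. **repeat** at most $M$ times
> 4. &emsp;**for** $i=1,\dots,r$
> 5. &emsp;&emsp;choose a random affine map $\varphi_i:GF(2)^{2k}\to GF(2)^{2k}$, and read its values as integers in $[0,\theta)$
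> 6. &emsp;&emsp;$H_i\leftarrow$ the disjunction of all terms $T$ with $\varphi_i(T)<\mathrm{wt}(T)$
> 7. &emsp;$h\leftarrow\mathrm{majority}(H_1,\dots,H_r)$
> 8. &emsp;query $h$, and output it if the answer is "yes"
> 9. &emsp;append the counterexample to $P$ or $N$ according to its label

*Figure 2: Learning DNF with searches of only $k$ bits.*

**Lemma 9** *The algorithm of Figure 2 can be implemented in time $\mathrm{poly}(k,s,1/\delta)$, and succeeds with probability at least $1-\delta$ however the counterexamples are chosen.*

**Proof** Let $\mu(x)$ be the total weight of the $2^k$ terms that accept $x$. A term enters $H_i$ with probability $\min(1,\mathrm{wt}(T)/\theta)$, and these events are pairwise independent.

If $\mu(x)\le\theta/4$, then $\Pr[H_i(x)=1]\le1/4$. If $\mu(x)\ge4\theta$, then either some term accepting $x$ is certain to be chosen, or the number of such terms chosen has mean at least $4$ and variance at most its mean. In both cases $\Pr[H_i(x)=0]\le1/4$.

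Call $h$ *good* if it is $0$ wherever $\mu\le\theta/4$ and $1$ wherever $\mu\ge4\theta$. By Hoeffding's inequality, the probability that some hypothesis is not good is at most $M2^ke^{-r/8}\le\delta/2$.

While the hypotheses are good, a positive counterexample $x$ has $\mu(x)<4\theta$. It raises the total weight of all terms by at most $\mu(x)+2^k\le5\theta$. Some term of $f$ accepts $x$. That term accepts no point of $N$, so its weight is $2^j-1<4\theta$, which gives $j\le2k+2$. Its count $j$ now increases by one. Hence $|P|\le s(2k+3)$.

A negative counterexample lowers the total weight by $\mu(x)>\theta/4$. The total starts at $0$ and is never negative, so $|N|\le20|P|$. The algorithm therefore receives "yes" within $M$ rounds.

It remains to implement line 6. A term of positive weight accepts some $x\in P$, so it is a subset of the $k$ literals that $x$ satisfies. For each $x\in P$, repeatedly search for such a subset $T$ that satisfies $\varphi_i(T)<\mathrm{wt}(T)$ and has not yet been listed. This condition is a polynomial-size circuit with $k$ inputs.

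As long as all earlier hypotheses were good, the total weight is at most $5\theta|P|$. So $H_i$ has at most $5|P|\le M$ terms in expectation. Give up when more than $2rM^2/\delta$ terms have been listed in all. By Markov's inequality this adds at most $\delta/2$ to the probability of failure. □

**Theorem 10** *There is an algorithm that, given $n$, $s$ and $\delta$, PExact learns every DNF formula with at most $s$ terms under every steep distribution, in time $\mathrm{poly}(n,s,1/\delta)$. It needs no description of the distribution and no membership queries.*

**Proof** If a hypothesis errs at some $y\in V_k$, then
$$D(y)\ge D(X_n\setminus V_{\ell(y)})\ge D(X_n\setminus V_k).$$
So each counterexample to it lies in $V_k$ with probability at least $1/2$. By repeating the query $j$ times, we either find an error in $V_k$ or conclude that there is none, and we are wrong with probability at most $2^{-j}$. Call this *testing on $V_k$*.

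We construct circuits $h_0,\dots,h_n$ such that $h_k$ agrees with the target $f$ on $V_k$. Testing the constant $0$ on $V_0$ gives $h_0$.

The restriction of $f$ to $V_k$ is a DNF with $k$ variables and at most $s$ terms. Given $h_{k-1}$, we learn this restriction by Lemma 9, with confidence parameter $\delta/(2n)$. Equivalence queries are answered by testing on $V_k$.

To find a solution of a circuit $Q$ with $k-1$ inputs, we test the hypothesis
$$h_{k-1}(x)\oplus Q(x_1,\dots,x_{k-1})$$
on $V_{k-1}$. Its errors there are exactly the solutions of $Q$. A circuit with $k$ inputs needs two such tests, one for each value of its last input.

The circuit $h_k$ is a majority of DNF formulae and does not contain $h_{k-1}$. So its size is bounded by a fixed polynomial, and the total number of tests is polynomial. Choose $j$ so that all tests are correct with probability at least $1-\delta/2$. Then $h_n\equiv f$ with probability at least $1-\delta$. □

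The same proof learns DNF from a teacher who always returns a counterexample with the smallest $\ell(x)$. Teachers who return smallest counterexamples were studied for finite automata by Ibarra and Jiang [14].

Theorem 10 does not extend to all circuits if one-way functions exist, by the proof of Theorem 8. Moreover, Daniely and Vardi [9] show that DNF is not distribution-free PAC learnable if local pseudorandom generators of every polynomial stretch exist. Under their assumption, the full class DNF separates Exact from PExact under every steep distribution.

## 6 Further Work

These results leave three questions open.

- For which distributions other than the uniform one do PAC and PAExact differ? Theorem 8 answers the corresponding question for PAC and PExact, but the proof of Theorem 7 relies on independent irrelevant variables.
- The subclasses in Theorems 5 and 7 are defined through the cost of optimal programs. Is there a familiar class that is PAC but not PExact learnable under the uniform distribution?
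- Can the learner of Theorem 10 be restricted to DNF hypotheses?
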